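# Publicly Verifiable IVC for Robust Oracle-Aided Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle-aided computation is *ε-robust* if a false conclusion can be reached only by falsifying an $\varepsilon$-fraction of the oracle's answers. Goldwasser and Kalai (2026) built succinct non-interactive arguments (SNARGs) and incrementally verifiable computation (IVC) for such computations from sub-exponential LWE. Their verifier needs a secret key, and their proofs grow with the space $S$ of the computation.

We improve this theorem in two ways. Let $T$ be the running time, $\ell$ the length of a query-answer pair, and $2^w$ the number of configurations reachable on one input under arbitrary oracle answers. Both $\ell$ and $w$ are $O(S+\log T)$, and they can be much smaller.

- **Public verification.** Under sub-exponential LWE and sub-exponential succinct SIS, we construct publicly verifiable SNARGs and IVC for robust computations with an arbitrary unsigned oracle. The verifier makes $O(\lambda/\varepsilon)$ oracle queries. A deterministic verifier makes $\mathrm{poly}(\lambda,\ell,\log T,1/\varepsilon)$ queries.
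- **Width in place of space.** Parameters and proofs have length $\mathrm{poly}(\lambda,w,\ell,\log T,1/\varepsilon)$. With private verification, we obtain this bound from sub-exponential LWE alone.

All the schemes are adaptively sound and allow non-determinism.

## 1 Introduction

A long-running computation, such as an AI agent, may consult databases, services and human experts. Incrementally verifiable computation [Val08] would let it carry a short certificate that is revised at every step. The consultations are the difficult part to certify. They are modeled as oracle calls, and a verifier can afford to repeat only a few of them.

For unrestricted computations a few calls are not enough [BCG24]. Chen, Kalai and Xi [CKX26] therefore considered robust computations, and gave interactive protocols for them. Goldwasser and Kalai [GK26, Theorem 1] removed the interaction. From sub-exponential LWE, they obtained SNARGs and IVC with proofs of length $\mathrm{poly}(\lambda,S,\log T,1/\varepsilon)$ and $O(\lambda/\varepsilon)$ verifier queries.

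Their verifier repeats oracle calls at positions that were secretly chosen during setup. Only the holder of this secret can check a proof, and soundness is proved against a prover who sees neither the verifier's queries nor its verdicts. Goldwasser and Kalai achieve public verification when the oracle signs its answers. For unsigned oracles, they prove a lower bound against it. This leaves the following question.

> *Can a robust computation with an arbitrary, unsigned oracle carry a short, updatable proof that anyone can check?*

We show that it can, in the common reference string model and under falsifiable lattice assumptions.

### 1.1 Our Results in More Detail

Let $\lambda$ be the security parameter and $n$ the input length. A *purported execution* obeys the machine's rules but may use wrong oracle answers. Besides the time $T$ and the space $S$, we use two parameters:

- $\ell$ bounds the length of a query together with its answer.
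- $w$, the *log-width*, is such that at most $2^w$ configurations occur in the purported executions on any one input.

As in [GK26], the oracle is fixed independently of setup, setup does not query it, and the assumptions must hold against circuits that can query it.

**Theorem 1 (Public verification).** *Assume sub-exponential LWE and sub-exponential succinct SIS. Every oracle-aided machine, deterministic or not, has a publicly verifiable SNARG and a publicly verifiable IVC scheme with perfect completeness and adaptive soundness for $\varepsilon$-robust claims. For some $P=\mathrm{poly}(\lambda,w,\ell,\log T,1/\varepsilon)$:*

- *The public parameters and the proofs have length at most $P$.*
- *An IVC update or verification takes time $(n+S)\cdot P$. SNARG verification takes time $n\cdot P$.*
- *The verifier tosses its own coins and makes $O(\lambda/\varepsilon)$ oracle queries.*
- *The same proof can be verified deterministically with $\mathrm{poly}(\lambda,\ell,\log T,1/\varepsilon)$ queries.*

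**Theorem 2 (LWE alone).** *Under sub-exponential LWE alone, the same guarantees hold with a private verification key of length at most $P$.*

| | Verification | Lengths are polynomial in | Queries | Sub-exponential assumptions |
|---|---|---|---|---|
| [GK26] | private | $\lambda,S,\log T,1/\varepsilon$ | $O(\lambda/\varepsilon)$ | LWE |
| Theorem 1 | **public** | $\lambda,w,\ell,\log T,1/\varepsilon$ | $O(\lambda/\varepsilon)$ | LWE, succinct SIS |
| Theorem 2 | private | $\lambda,w,\ell,\log T,1/\varepsilon$ | $O(\lambda/\varepsilon)$ | LWE |

**Width versus space.** Since $w,\ell=O(S+\log T)$, Theorem 2 contains the theorem of [GK26]. For an example of the gap, take a deterministic machine that runs a large model on many test cases, asks the oracle to grade each output, and counts the passing grades on a fixed schedule. Only the count and the latest grade depend on the oracle. Thus $w=O(\log T)$, however much memory the model uses.

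**Consistency with the lower bound.** Theorem 2 of [GK26] excludes a general scheme with parameters of length $o(n)$ and a deterministic public verifier making sublinearly many queries. Its hard machine writes the whole input into each query, so $\ell>n$, and the attack encodes the public parameters in a query. Our parameters are longer than a query. The lower bound thus shows that their dependence on $\ell$ is necessary for a deterministic verifier. Theorem 1 shows that a long input is not itself an obstacle.

**The additional assumption.** Succinct SIS [WW23] is falsifiable. It follows from succinct LWE [Wee24], which for suitable parameters is equivalent to decomposed LWE [AMR25, AAC+26]. It is not known to follow from LWE, and we do not know how to prove Theorem 1 from LWE alone.

### 1.2 Related Work

**Oracle-aided verification.** The closest work is [GK26]. We adopt its model and its idea of tracking the fewest wrong answers needed to reach a configuration. We also use its hybrid argument with two batch arguments, which goes back to bounded-space SNARGs such as [KVZ21], and its compressed configurations, which it applied to deterministic machines with signed oracles. Updatable batch arguments are due to Aldema Tshuva and Oshman [AO26].

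**Arguments of proximity.** Chen, Jin and Wichs [CJW25] construct fully succinct, non-adaptively sound arguments of proximity for NP from LWE and indistinguishability obfuscation. Their prover holds the entire object being queried. Ours sees at most $T$ entries of an exponentially large oracle and works incrementally.

**Correlation intractability.** Peikert and Shiehian [PS19] gave lattice-based correlation-intractable hashing for efficiently computable functions. Abram, Malavolta and Roy [AMR26] gave the first such hash whose complexity is independent of the relation, covering inefficient batched searchable relations. Our Lemma 9 is a statement of this kind, and we do not claim the idea as new. We prove the variant that we need by combining [PS19] with Wee's matrix commitment [Wee25]. Encoding the hash value to handle relations with many bad outputs is an idea of Holmgren, Lombardi and Rothblum [HLR21].

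**Sampling from a stream.** Repeated merging and halving goes back to Munro and Paterson [MP80]. Döttling, Lai and Malavolta [DLM19] used it with a random oracle for incremental proofs of sequential work. Our contribution is to make such a sample sound for an arbitrary oracle without a random oracle, and to tie it to a succinct proof through an invariant that can be checked one step at a time.

### 1.3 Paper Organization

Section 2 outlines the proof. Sections 3 and 4 give the tools and the model. Section 5 constructs halving schemes, and Section 6 turns them into a sketch of the oracle calls. Section 7 proves Theorems 1 and 2.

## 2 Technical Overview

**A sample inside the proof.** The prover maintains a small weighted sample of its query-answer pairs. Whenever it holds two blocks of $r$ pairs with equal weight, it keeps one pair from each of the $r$ positions and doubles the weight. The choice is determined by hashing the two blocks. A pair passes through at most $\log T$ halvings. If each halving nearly preserves the fraction of wrong answers, so does the final sample, and the verifier can test it directly.

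**Fair halving.** The prover knows the hash function and may search for blocks whose wrong answers are discarded. We make the choice according to a codeword $\mathrm{Enc}(s)$, where $s$ is the hash value. If the choice is unfair, this codeword correlates with the pattern of wrong answers. List decoding then recovers $s$ from that pattern and a short advice string.

So the prover has found an input whose hash equals a shallow function of some entries of a fixed table, namely the table that marks the wrong pairs. This table has $2^\ell$ entries and does not fit in a hash key. Under succinct SIS, however, the reduction can hide a short commitment to it in the key. The table depends only on the oracle. Hence the key need not grow with the adaptively chosen input.

**From one halving to a whole execution.** It would not suffice to prove that *some* execution yields the claimed sample. Unfair halvings may exist, and are only hard to find. We must extract one from a cheating prover.

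We use the invariant that the current configuration can be reached with no more wrong answers than the sample indicates, up to a small allowance. A step that destroys this invariant contains an unfair halving or a hash collision. Index hiding lets us search for that step. Evaluating the invariant takes time $2^{O(w)}\mathrm{poly}(T)$, which is why $w$ enters the parameters.

## 3 Preliminaries

**Notation.** Fix an oracle $\mathcal O$. All adversaries are non-uniform circuits with $\mathcal O$-gates. A primitive is *$\mu$-secure* if circuits of size $2^\mu$ have success probability, or distinguishing advantage, at most $2^{-\mu}$. Claims are made for sufficiently large security parameters. Logarithms are binary, and $\|\cdot\|$ is the largest absolute value of an entry.

Sub-exponential LWE states that LWE in dimension $N$ is $N^{\Omega(1)}$-secure. Under this assumption, collision-resistant hashing and the primitives of Sections 3.2 and 3.3 are $\mu$-secure for a security parameter $\kappa=\mathrm{poly}(\mu)$.

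### 3.1 Succinct SIS

For a dimension $N$ and modulus $p$, let $k=N\lceil\log p\rceil$ and $m\ge 2k$. The gadget matrix $\mathbf G\in\mathbb Z_p^{N\times m}$ is $\mathbf I_N\otimes(1,2,\dots,2^{\lceil\log p\rceil-1})$, padded with zero columns. Binary decomposition, padded with zeros, is written $\mathbf G^{-1}$. Thus $\mathbf G\,\mathbf G^{-1}(\mathbf M)=\mathbf M$.

Let $L=2m^2$. An *instance* consists of uniform $\mathbf B\in\mathbb Z_p^{N\times m}$ and $\mathbf W\in\mathbb Z_p^{LN\times m}$, and a discrete Gaussian matrix $\mathbf T$ conditioned on
$$[\mathbf I_L\otimes\mathbf B\mid\mathbf W]\,\mathbf T=\mathbf I_L\otimes\mathbf G .$$
Split $\mathbf W$ into $N\times m$ blocks $\mathbf W_\iota$, and split $\mathbf T$ into $m\times m$ blocks $\mathbf Y_{\iota,\iota'}$ and $\mathbf V_{\iota'}$. The condition becomes
$$\mathbf B\mathbf Y_{\iota,\iota'}+\mathbf W_\iota\mathbf V_{\iota'}=\mathbf 1[\iota=\iota']\,\mathbf G\qquad(\iota,\iota'\in[L]).\tag{1}$$

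We take $m$, $\log p$ and the Gaussian width to be polynomially bounded in $N$, with $m$ and the width large enough for trapdoor sampling [MP12]. Instances can then be sampled in polynomial time with $\|\mathbf T\|\le\gamma=\mathrm{poly}(N)$, up to statistical error $2^{-\Omega(N)}$.

**Assumption 3 (Sub-exponential succinct SIS; cf. [WW23, Wee24]).** For some such parameters and some constant $\nu\in(0,1)$, a circuit of size $2^{N^\nu}$, given an instance, has probability at most $2^{-N^\nu}$ of finding a nonzero $\mathbf z\in\mathbb Z^m$ with $\mathbf B\mathbf z=\mathbf 0 \bmod p$ and $\|\mathbf z\|\le 2^{N^\nu}$.

### 3.2 Updatable Batch Arguments

Fix a polynomial-time relation $R$ and a polynomial-time predicate $\mathsf{Cons}$ on consecutive statements. An updatable batch argument uses a hash key $\mathsf{hk}$ to maintain a digest $v$ of a sequence of statements. The digest supports appending, reports the sequence length $\mathsf{Size}(v)$, and admits local openings.

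A reference string is generated by $\mathsf{Gen}(1^\kappa)$, or together with a trapdoor by $\mathsf{TGen}(1^\kappa,j)$. The verifier receives $(v,\Pi,z)$, where $\Pi$ is a proof and $z$ is the claimed last statement.

**Theorem 4 ([AO26]; see [GK26, Section 8.2]).** *Under LWE there is such a scheme with the following properties.*

1. **Updates.** *The empty state $(\bot,\bot,\bot)$ is accepted. Suppose $(v,\Pi,z)$ is accepted, $\mathsf{Size}(v)<2^\kappa$, and $R(z',\omega)=\mathsf{Cons}(z,z')=1$. From these data one can compute an accepted $(v',\Pi',z')$, where $v'$ results from appending $z'$ to $v$.*
2. **Efficiency.** *Keys and digests have length $\mathrm{poly}(\kappa)$. If statements and witnesses have length at most $m'$, proofs have length $O(m')+\mathrm{poly}(\kappa)$. All algorithms run in time polynomial in their inputs.*
3. **Index hiding.** *The reference strings produced by $\mathsf{Gen}$ and $\mathsf{TGen}(j)$ are indistinguishable.*
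4. **Extraction.** *Under $\mathsf{TGen}(j)$, the trapdoor extracts from $(v,\Pi)$ a statement $\hat z$, a witness $\omega$, a predecessor $\hat z^-$, and openings. Here $\hat z^-=\bot$ if $j=1$. It is infeasible to produce an accepted triple with $j\le\mathsf{Size}(v)\le T$ for which any of the following fails:*
   - *$R(\hat z,\omega)=\mathsf{Cons}(\hat z^-,\hat z)=1$;*
   - *$\hat z$ is validly opened at position $j$;*
   - *if $j>1$, then $\hat z^-$ is validly opened at position $j-1$.*
5. **Opening binding.** *It is infeasible to open one position of a digest to two different statements.*
6. **Last-statement binding.** *Under $\mathsf{Gen}$, it is infeasible to produce an accepted $(v,\Pi,z)$ with $1\le\mathsf{Size}(v)\le T$ together with an opening of position $\mathsf{Size}(v)$ to a statement other than $z$.*

*Under sub-exponential LWE, properties 3–6 are $\mu$-secure for $T\le2^\mu$ and some $\kappa=\mathrm{poly}(\mu)$.*

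### 3.3 Homomorphic Encryption

For Theorem 2 we use leveled fully homomorphic encryption from LWE [BV11], made perfectly correct by truncating the noise. The public key grows polynomially with a bound on the depth of evaluated circuits. The secret key, an evaluated encryption of a bit, and the decryption circuit all have size $\mathrm{poly}(\kappa)$, independently of that bound. Every string of the right length decrypts to some bit.

### 3.4 Locally List-Decodable Codes

**Theorem 5 ([STV01]).** *For every $k$ and $\delta\in(0,1/2)$ there is a map $\mathrm{Enc}:\{0,1\}^k\to\{0,1\}^r$, with length $r$ and evaluation time $\mathrm{poly}(k,1/\delta)$, that has the following property. If $e\in\{0,1\}^r$ agrees with $\mathrm{Enc}(s)$ in at least $(1/2+\delta)r$ positions, then some circuit of size $\mathrm{poly}(\log k,1/\delta)$, with query access to $e$, outputs $s_i$ on every input $i\in[k]$.*

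The decoders in [STV01] are randomized. The deterministic circuit above is obtained by taking the majority of $O(\log k)$ runs and fixing the coins.

## 4 Oracle-Aided Turing Machines

We use the model of [GK26]. Let $M$ be a non-deterministic oracle machine with time bound $T$ and space bound $S$, where $n,S\le T$ and $T\ge4$. A configuration $C$ omits the read-only input. It includes a step counter $\mathrm{time}(C)$ and an oracle-call counter $\mathrm{queries}(C)$.

The contents of the query and answer tapes are encoded together in $\ell$ bits. The *item* of an oracle step is the $\ell$-bit encoding of its query and answer. Define the *error predicate*
$$f(y)=\begin{cases}0&\text{if }y\text{ encodes a pair }(u,\mathcal O(u)),\\1&\text{otherwise.}\end{cases}$$
Evaluating $f$ takes one oracle query.

A *purported execution* $\tau$ on $x$ is a run of at most $T$ steps from the initial configuration $C_{\rm init}$, in which oracle steps may use any answer of the permitted length. Let $q(\tau)$ be its number of oracle steps, and $\mathrm{err}(\tau)$ the number of these whose item has $f=1$.

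A claim $(x,C)$ is *false and $\varepsilon$-robust* if every purported execution $\tau$ on $x$ ending in $C$ satisfies
$$\mathrm{err}(\tau)\ge\max\{1,\varepsilon q(\tau)\}.\tag{2}$$
The claim "$M$ accepts $x$" is false and $\varepsilon$-robust if (2) holds for every accepting purported execution.

**Definition 6 (IVC and SNARGs).** An IVC scheme has three algorithms:

- An oracle-free setup outputs $(\mathsf{crs},\mathsf{td})$.
- An update algorithm takes $\mathsf{crs}$, $x$, a configuration, its proof and a non-deterministic choice. Using $\mathcal O$, it outputs the next configuration and its proof. The initial proof is $\bot$.
- A verifier takes $(\mathsf{crs},\mathsf{td},x,C,\pi)$ and has access to $\mathcal O$.

*Perfect completeness* means that honestly generated proofs are always accepted. *Adaptive soundness* means that a circuit of size $2^\lambda$, given $\mathsf{crs}$, gets a false $\varepsilon$-robust claim accepted with probability at most $2^{-\lambda}$. The scheme is *publicly verifiable* if $\mathsf{td}=\bot$. A SNARG is defined likewise for claims "$M$ accepts $x$", with a prover that is given the whole execution.

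**Conventions.** Condition (2) is the same for all $\varepsilon\le1/T$. We may therefore assume, after rounding, that $1/\varepsilon$ is an integer at most $T$. We also assume $w,\ell=O(S+\log T)$. Set
$$H=\lceil\log T\rceil,\qquad\Lambda=\lambda+H,\qquad\delta=\frac{\varepsilon}{2H},\qquad\eta=2^{-\Lambda^2}.$$
Every fixed polynomial in our parameters is then $2^{O(\Lambda)}$.

### 4.1 Compressed Configurations

Let $\mathsf{mk}$ be a key for a collision-resistant hash function. The *compression* $\langle C\rangle_x$ consists of Merkle roots of $x$ and of the work tape, together with the following fields in the clear: the control state, the head positions, both counters, and the query and answer tapes.

The predicate $\mathsf{Step}(\mathsf{mk},\tilde C,\tilde C',\omega)$ checks one transition. The witness $\omega$ gives the non-deterministic choice and the scanned symbols with their authentication paths. The predicate verifies the paths, applies the transition rule to the explicit fields, and recomputes the work-tape root along the same path. At an oracle step it allows any answer. The item of such a step can be read from $\tilde C$ and $\tilde C'$.

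**Lemma 7.** *Every purported transition $C\to C'$ on $x$ has a witness of length $\mathrm{poly}(\kappa,\log T)$, computable in time $(n+S)\,\mathrm{poly}(\kappa,\log T)$. Conversely, suppose $\mathsf{Step}(\mathsf{mk},\langle C\rangle_x,\tilde C',\omega)=1$. Then either $\tilde C'=\langle C'\rangle_x$ for a purported transition $C\to C'$, or a collision can be computed from $(x,C,\omega)$ in polynomial time.*

*Proof.* For the first part, use the true authentication paths. For the second, compare the paths in $\omega$ with the true ones. They lead to the same roots, so any difference exposes a collision. If there is no difference, the predicate has applied the transition rule to the true symbols and computed the true new root. ∎

## 5 Halving Schemes

**Definition 8.** A *halving scheme* with block size $r$ has a setup that outputs $(\mathsf{key},\mathsf{td})$, and deterministic algorithms $\mathsf{Read}$ and $\mathsf{Halve}$.

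For $0\le h\le H$, a *level-$h$ block* is any string of a prescribed length. The algorithm $\mathsf{Read}(\mathsf{td},h,A)$ turns a block into a list of $r$ items. A level-0 block is such a list in the clear. Let $f(A)$ count the items of $A$ with $f=1$. We require three properties.

- **Selection.** For $h<H$ and level-$h$ blocks $A_0,A_1$, the output $A=\mathsf{Halve}(\mathsf{key},h,A_0,A_1)$ is a level-$(h+1)$ block. For each $j$, its $j$th item is the $j$th item of $A_0$ or of $A_1$.
- **Fairness.** Call $(h,A_0,A_1)$ *unfair* if $2f(A)<f(A_0)+f(A_1)-2\delta r$. A circuit of size $2^{\Lambda^2}$, given $\mathsf{key}$, finds an unfair call with probability at most $\eta$.
- **Efficiency.** All lengths and running times are $\mathrm{poly}(\Lambda,\ell,1/\varepsilon)$. No algorithm queries $\mathcal O$.

The scheme is *public* if $\mathsf{td}=\bot$.

Let $e_b\in\{0,1\}^r$ list the values of $f$ on the items of $A_b$. Suppose the $j$th output item is taken from $A_{\chi_j}$, where $\chi\in\{0,1\}^r$. Then
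$$2f(A)-f(A_0)-f(A_1)=\sum_{j=1}^r(-1)^{\chi_j}(e_{0,j}-e_{1,j}).\tag{3}$$

### 5.1 Hashing Against an Arbitrary Table

Let $\mathcal C$ be a circuit of NAND gates with $I$ inputs, $k$ outputs and depth $d$. We define a hash of $I$ *addresses*, each in $\{0,1\}^D$.

**The key.** Sample an instance as in Section 3.1. Identify $[L]$ with $\{0,1\}\times[m]\times[m]$, and let $\mathbf E_{ij}$ be the $m\times m$ matrix unit. Set
$$\mathbf U_\beta=\sum_{i,j\in[m]}\mathbf V_{(\beta,i,j)}\mathbf E_{ij}\qquad(\beta\in\{0,1\}).$$
Note that $\|\mathbf U_\beta\|\le m\gamma$. The key is $(\mathbf U_0,\mathbf U_1,\mathbf K,\mathbf t)$, where $\mathbf K\in\mathbb Z_p^{N\times m}$ and $\mathbf t\in\mathbb Z_p^N$ are uniform.

**Evaluation.** To compute $\mathsf{Hash}_{\mathcal C}(y^1,\dots,y^I)$:

1. To the input wire with address $y$, assign the matrix $\mathbf K\mathbf U_{y_1}\cdots\mathbf U_{y_D}$. Assign $\mathbf 0$ and $\mathbf G$ to the constants 0 and 1.
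2. To a gate whose inputs carry $\mathbf K',\mathbf K''$, assign $\mathbf G-\mathbf K'\mathbf G^{-1}(\mathbf K'')$, as in [GSW13].
3. Let $\mathbf K^{(i)}$ be the matrix on output wire $i$, and let $\mathbf e_i$ be the $i$th unit vector. Output the $k$-bit binary decomposition of $\mathbf t+\sum_{i=1}^k\mathbf K^{(i)}\mathbf e_i$.

**Lemma 9.** *Suppose Assumption 3 holds, $|\mathcal C|\le\mathrm{poly}(N)$, and $D+d\le N^{\nu/2}$. Fix any table $g:\{0,1\}^D\to\{0,1\}$. A circuit of size $2^{N^{\nu/2}}$, given the key, finds addresses with*
$$\mathsf{Hash}_{\mathcal C}(y^1,\dots,y^I)=\mathcal C\big(g(y^1),\dots,g(y^I)\big)$$
*with probability at most $2\cdot2^{-N^\nu}$.*

*Proof.* We build a solver for succinct SIS with $g$ hardwired.

*Compressing two matrices.* For $\mathbf M_0,\mathbf M_1\in\mathbb Z_p^{N\times m}$, let $\xi_{(\beta,i,j)}$ be entry $(i,j)$ of $\mathbf G^{-1}(\mathbf M_\beta)$. Define $\mathsf{Com}(\mathbf M_0,\mathbf M_1)=\sum_\iota\xi_\iota\mathbf W_\iota$. By (1),
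$$\mathsf{Com}(\mathbf M_0,\mathbf M_1)\,\mathbf U_\beta=\sum_{i,j}\Big(\xi_{(\beta,i,j)}\mathbf G-\mathbf B\sum_\iota\xi_\iota\mathbf Y_{\iota,(\beta,i,j)}\Big)\mathbf E_{ij}=\mathbf M_\beta+\mathbf B\mathbf Z,\tag{4}$$
where the solver knows $\mathbf Z$ and $\|\mathbf Z\|\le mL\gamma=2m^3\gamma$.

*Simulating the key.* For $y\in\{0,1\}^D$ put $\mathbf M_y=g(y)\mathbf G$. For shorter strings put $\mathbf M_y=\mathsf{Com}(\mathbf M_{y0},\mathbf M_{y1})$. The solver draws $\mathbf R\in\{0,1\}^{m\times m}$ and $\boldsymbol\rho\in\{0,1\}^m$ uniformly, and runs the adversary with
$$\mathbf K=\mathbf M_\emptyset+\mathbf B\mathbf R,\qquad\mathbf t=\mathbf B\boldsymbol\rho .$$
Since $m\ge2N\log p$, the leftover hash lemma shows that $(\mathbf K,\mathbf t)$ is $2^{-\Omega(N)}$-close to uniform, jointly with the instance.

*Input wires.* By (4) and induction on $i$, for every address $y$ the solver knows a matrix $\mathbf Z_i$ with
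$$\mathbf K\mathbf U_{y_1}\cdots\mathbf U_{y_i}=\mathbf M_{y_1\cdots y_i}+\mathbf B\mathbf Z_i,\qquad\|\mathbf Z_i\|\le(3m^3\gamma)^i .$$
Indeed, $\mathbf Z_0=\mathbf R$, and $\mathbf Z_i$ is $\mathbf Z_{i-1}\mathbf U_{y_i}$ plus the matrix from (4). So the input wire with address $y$ carries $g(y)\mathbf G+\mathbf B\mathbf Z_D$.

*Gates.* If $\mathbf K'=b'\mathbf G+\mathbf B\mathbf Z'$ and $\mathbf K''=b''\mathbf G+\mathbf B\mathbf Z''$, then
$$\mathbf G-\mathbf K'\mathbf G^{-1}(\mathbf K'')=(1-b'b'')\mathbf G-\mathbf B\big(b'\mathbf Z''+\mathbf Z'\mathbf G^{-1}(\mathbf K'')\big).$$
The norm bound grows by a factor of $m+1$ per level. Hence, for $s=\mathcal C(g(y^1),\dots,g(y^I))$, the solver knows a vector $\mathbf z$ with
$$\mathbf t+\sum_i\mathbf K^{(i)}\mathbf e_i=\sum_is_i\mathbf G\mathbf e_i+\mathbf B(\mathbf z+\boldsymbol\rho),\qquad\|\mathbf z\|\le k(m+1)^d(3m^3\gamma)^D .$$

*The solution.* If the hash value is $s$, the left side equals $\sum_is_i\mathbf G\mathbf e_i$. Therefore $\mathbf B(\mathbf z+\boldsymbol\rho)=\mathbf 0$, and the solver outputs $\mathbf z+\boldsymbol\rho$. Its norm is $N^{O(D+d)}\le2^{N^\nu}$.

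Once all other randomness is fixed, $\mathbf z$ depends on $\boldsymbol\rho$ only through $\mathbf t$, which takes at most $p^N$ values. Thus $\Pr[\mathbf z+\boldsymbol\rho=\mathbf 0]\le p^N2^{-m}\le2^{-N}$.

The solver has size $2^{O(N^{\nu/2})}\le2^{N^\nu}$. The adversary therefore succeeds with probability at most $2^{-N^\nu}+2^{-\Omega(N)}$. ∎

### 5.2 Public Halving

**Lemma 10.** *Under Assumption 3 there is a public halving scheme.*

**The construction.** Let $N=(\Lambda+\ell+1/\delta)^{c}$ for a large constant $c$. Take the code of Theorem 5 with message length $k=N\lceil\log p\rceil$. Its length is the block size $r$.

Define a circuit $\mathcal C(\alpha,e_0,e_1)$ with $k$ outputs as follows. The first bit of the advice $\alpha$ selects either $e_0$ or the complement of $e_1$. The rest of $\alpha$ describes a decoding circuit of the size given in Theorem 5. The circuit $\mathcal C$ runs this decoder on the selected word, for all $i\in[k]$ in parallel. Each query is answered by a multiplexer of depth $O(\log r)$.

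Thus $\mathcal C$ can be constructed in time $\mathrm{poly}(k,1/\delta)$, and both $|\alpha|$ and its depth $d$ are $\mathrm{poly}(\log k,1/\delta)$. Let $D=1+\ell+\lceil\log|\alpha|\rceil$. Since $\log k=O(\log N)$, we can choose $c$ so that
$$\Lambda^2+|\alpha|+D+d\le N^{\nu/2}.$$

The key is a hash key from Section 5.1. Blocks at all levels are lists of items in the clear. To halve $A_0,A_1$:

1. Give the $i$th advice input of $\mathcal C$ the address $(1,i)$. Give the input $e_{b,j}$ the address $(0,A_{b,j})$. Pad all addresses to $D$ bits.
2. Let $s$ be the value of $\mathsf{Hash}_{\mathcal C}$ on these addresses, and let $\chi=\mathrm{Enc}(s)$.
3. Output $(A_{\chi_j,j})_{j\in[r]}$.

**Analysis.** Selection and efficiency are immediate. For fairness, write $\mathrm{cor}(e)=\sum_j(-1)^{\chi_j+e_j}$. The right side of (3) equals $\tfrac12(\mathrm{cor}(e_1)-\mathrm{cor}(e_0))$. An unfair call therefore has
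$$\mathrm{cor}(e_0)>2\delta r\quad\text{or}\quad\mathrm{cor}(e_1)<-2\delta r .$$
So $\mathrm{Enc}(s)$ agrees with $e_0$, or with the complement of $e_1$, in more than $(1/2+\delta)r$ positions. By Theorem 5, $s=\mathcal C(\alpha,e_0,e_1)$ for some $\alpha$.

For each $\alpha$, define a table by $g_\alpha(0,y)=f(y)$ and $g_\alpha(1,i)=\alpha_i$, with zeros elsewhere. These tables are fixed independently of the key. An unfair call wins the game of Lemma 9 for at least one of them. By a union bound, its probability is at most $2^{|\alpha|+1}2^{-N^\nu}\le\eta$. ∎

### 5.3 Private Halving

**Lemma 11.** *Under sub-exponential LWE there is a halving scheme.*

**The construction.** We use a chain of encryption keys, as in [HW15]. Let $r=\Lambda^2/\delta^2$. Sample key pairs $(\mathsf{pk}_h,\mathsf{sk}_h)$, for $1\le h\le H$, of a $\Lambda^3$-secure homomorphic encryption scheme. Let $\mathsf{sk}_0$ be empty. For $0\le h<H$, draw $\chi^h\in\{0,1\}^r$ uniformly, and let $\mathsf{ct}_{h+1}$ encrypt $(\mathsf{sk}_h,\chi^h)$ under $\mathsf{pk}_{h+1}$.

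The key consists of all $\mathsf{pk}_h$ and $\mathsf{ct}_h$, and $\mathsf{td}$ consists of all $\mathsf{sk}_h$. For $h\ge1$, a level-$h$ block is a list of $r\ell$ ciphertexts, which $\mathsf{Read}$ decrypts with $\mathsf{sk}_h$.

To halve $A_0,A_1$ at level $h$, form the circuit that has both blocks hardwired, reads them using its input $\mathsf{sk}_h$, and selects items according to its input $\chi^h$. Evaluate this circuit homomorphically on $\mathsf{ct}_{h+1}$.

**Analysis.** Efficiency is immediate. Selection holds for arbitrary strings $A_0,A_1$, because evaluation is applied only to the honest ciphertext $\mathsf{ct}_{h+1}$.

Fix $h$. By (3), whether the adversary outputs an unfair call at level $h$ can be tested using only $\mathsf{sk}_h$, $\chi^h$ and $2r$ oracle queries. Replace $\mathsf{ct}_H,\mathsf{ct}_{H-1},\dots,\mathsf{ct}_{h+1}$, in this order, by encryptions of zeros. When $\mathsf{ct}_i$ is replaced, $\mathsf{sk}_i$ is used neither in the key nor in the test. Each replacement therefore changes the probability by at most $2^{-\Lambda^3}$.

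Afterwards $\chi^h$ is independent of $(e_0,e_1)$. By Hoeffding's inequality, (3) is below $-2\delta r$ with probability at most $e^{-2\delta^2r}$. Summing over $h$ gives the bound $H(H2^{-\Lambda^3}+e^{-2\Lambda^2})\le\eta$. ∎

## 6 Sketching the Oracle Calls

Fix a halving scheme. For $0\le q\le T$, a *$q$-sketch* $\sigma$ consists of:

- a buffer of $q\bmod r$ items in the clear;
- one level-$h$ block for each $h$ such that bit $h$ of $\lfloor q/r\rfloor$ is 1.

This specifies only a format, so a sketch need not arise from any actual sequence of calls. Buffer items have weight 1, and items of a level-$h$ block have weight $2^h$. There are at most $(H+2)r$ items, and their weights sum to $q$. Let $\mathrm{est}(\sigma)$ be the total weight of the items with $f=1$.

For $q<T$, the algorithm $\mathsf{Insert}(\mathsf{key},\sigma,y)$ appends $y$ to the buffer. A buffer that reaches $r$ items becomes a level-0 block. While two blocks share a level, they are replaced by their halving, with the older block as $A_0$. The result is a $(q+1)$-sketch.

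Define the allowance
$$\Delta(q)=\sum_{h=0}^{H-1}2^{h+1}\delta r\Big\lfloor\frac{q}{2^{h+1}r}\Big\rfloor\;\le\;H\delta q=\frac{\varepsilon q}{2}.\tag{5}$$

**Lemma 12.** *Let $\sigma$ be any $q$-sketch with $q<T$, and let $\sigma'=\mathsf{Insert}(\mathsf{key},\sigma,y)$. The insertion makes at most $H$ halving calls. If none is unfair, then*
$$\mathrm{est}(\sigma')+\Delta(q+1)\ge\mathrm{est}(\sigma)+\Delta(q)+f(y).$$

*Proof.* Appending $y$ raises the estimate by $f(y)$. There is one call at level $h$ if $2^{h+1}r$ divides $q+1$, and none otherwise. Since $q+1\le2^H$, such a call has $h<H$. A fair call changes the estimate by
$$2^h\big(2f(A)-f(A_0)-f(A_1)\big)\ge-2^{h+1}\delta r .$$
The $h$th term of $\Delta$ increases by $2^{h+1}\delta r$ under the same divisibility condition. ∎

## 7 Incremental Verification of Robust Computations

**Theorem 13.** *Assume sub-exponential LWE, and fix a halving scheme. Then $M$ has an IVC scheme and a SNARG that satisfy Definition 6, with the lengths and running times of Theorem 1. Their verification key is the $\mathsf{td}$ of the halving scheme. The verifier makes at most $2\lambda/\varepsilon$ oracle queries, and a deterministic verifier makes at most $(H+2)r$.*

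Together with Lemma 10 this proves Theorem 1. Together with Lemma 11 it proves Theorem 2.

### 7.1 The Construction

**Records.** A *state* is a pair $X=(\tilde C,\sigma)$. Here $\tilde C$ has the format of a compressed configuration, with $\mathrm{queries}(\tilde C)\le\mathrm{time}(\tilde C)\le T$, and $\sigma$ is a $\mathrm{queries}(\tilde C)$-sketch.

A *record* is a triple $z=(\theta,X,X')$ of a context and two states. The context of input $x$ is
$$\theta_x=(\mathsf{key},\mathsf{mk},\langle C_{\rm init}\rangle_x).$$
We regard the numerical parameters as part of $\mathsf{key}$.

**The local relation.** Let $X=(\tilde C,\sigma)$ and $X'=(\tilde C',\sigma')$. Set $R(z,\omega)=1$ if $z$ is a record and, with the keys in its context:

1. $\mathsf{Step}(\mathsf{mk},\tilde C,\tilde C',\omega)=1$. In particular, the step counter increases by one.
2. At an ordinary step, $\sigma'=\sigma$.
3. At an oracle step with item $y$, $\sigma'=\mathsf{Insert}(\mathsf{key},\sigma,y)$.

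Set $\mathsf{Cons}(z,z')=1$ if the two records have the same context and the second state of $z$ is the first state of $z'$. Set $\mathsf{Cons}(\bot,z)=1$ if the first state of $z$ consists of the configuration in its context and the empty sketch. Neither $R$ nor $\mathsf{Cons}$ uses $\mathcal O$ or $\mathsf{td}$.

**Setup.** Choose $\kappa=\mathrm{poly}(\Lambda,w)$ so that the batch argument and the Merkle hash are $(\Lambda+w)^2$-secure. Sample $(\mathsf{key},\mathsf{td})$, $\mathsf{mk}$, $\mathsf{hk}$, and independent $\mathsf{crs}_0,\mathsf{crs}_1\leftarrow\mathsf{Gen}(1^\kappa)$. Publish everything except $\mathsf{td}$.

**Proof updates.** A proof is $\pi=(v,\Pi_0,\Pi_1,z)$, where $z$ is the latest record. Initially all four fields are $\bot$ and the sketch is empty.

The prover performs the next transition. At an oracle step, it inserts the item into the sketch. It then forms the new record, computes its witness by Lemma 7, and appends the record to both batch arguments. The two arguments share the digest $v$.

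**Verification.** A configuration with step counter 0 is accepted exactly when it is $C_{\rm init}$. Otherwise the verifier makes three checks.

1. *Structure.* It checks that $|x|=n$, that $z$ is a record $(\theta_x,X,(\tilde C,\sigma))$, and that $t:=\mathrm{time}(\tilde C)=\mathsf{Size}(v)\ge1$. It checks that $(v,\Pi_b,z)$ is accepted under $\mathsf{crs}_b$ for $b=0,1$.
2. *Claim.* The IVC verifier checks that $\tilde C=\langle C\rangle_x$. The SNARG verifier instead checks that the control state in $\tilde C$ is accepting. (We assume the initial state is not.)
3. *Oracle.* Let $q=\mathrm{queries}(\tilde C)$. If $q\ge1$, the verifier reads $\sigma$ and draws $2\lambda/\varepsilon$ items independently, with probabilities proportional to their weights. It rejects if any of them has $f=1$. The deterministic verifier tests every item of $\sigma$.

### 7.2 Analysis

**Completeness.** Honest records satisfy $R$ and $\mathsf{Cons}$, so the first two checks pass by Theorem 4(1). By the selection property, every item in an honest sketch comes from an actual oracle call. Hence the third check passes. This holds for every outcome of setup, so it also covers adaptively chosen inputs and executions.

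**Adaptive soundness.** Fix an adversary of size $2^\lambda$, and let $x$ be the input it chooses. Call a state $(\tilde C,\sigma)$ *justified* if some purported execution $\tau$ on $x$ ends in a configuration with compression $\tilde C$ and satisfies
$$\mathrm{err}(\tau)\le\mathrm{est}(\sigma)+\Delta(\mathrm{queries}(\tilde C)).\tag{6}$$
Call a record *bad at $j$* if its context is $\theta_x$ and its second state has step counter $j$ and is not justified.

Given $\mathsf{td}$, both properties can be decided by a circuit of size $2^{O(w+\Lambda)}$. The circuit enumerates the at most $2^w$ configurations that occur on $x$, in order of time. It finds the least number of errors leading to each by dynamic programming, and compares their compressions with $\tilde C$. Our reductions to the batch argument and to the Merkle hash generate $(\mathsf{key},\mathsf{td})$ themselves. They can run this test within their size bound $2^{(\Lambda+w)^2}$.

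**Claim 14.** *Suppose $z$ is bad at $j$ and $R(z,\omega)=\mathsf{Cons}(z^-,z)=1$. Then at least one of the following holds:*

- *(a) $z^-$ is a record that is bad at $j-1$.*
- *(b) A fixed circuit of size $2^{O(w+\Lambda)}$ computes a collision under $\mathsf{mk}$ from $(\mathsf{td},x,z,\omega)$.*
- *(c) $z$ is an oracle step whose insertion makes an unfair call.*

*Proof.* Write $z=(\theta_x,X,X')$. Suppose first that $X$ is not justified. The initial state is justified by the execution of length zero, so $z^-\ne\bot$. By consistency, $z^-$ has context $\theta_x$ and second state $X$. The step counter of $X$ is $j-1$. This gives (a).

Suppose instead that $X$ is justified by an execution $\tau$ ending in $C$. The enumeration finds such a $C$. By Lemma 7, either (b) holds, or $\tau$ extends by one step to an execution $\tau'$ whose last configuration compresses to the one in $X'$.

In the latter case, an ordinary step would change neither side of (6), so $X'$ would be justified. Hence the step is an oracle step, with some item $y$, and $\mathrm{err}(\tau')=\mathrm{err}(\tau)+f(y)$. If all its halving calls were fair, Lemma 12 would again show that $X'$ is justified. This gives (c). ∎

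For $j\in[T]$, let $b(j)=j\bmod2$. Let $\mathcal G_j$ be the soundness experiment in which $\mathsf{crs}_{b(j)}$ is generated by $\mathsf{TGen}(j)$. Let $E_j$ be the event that the structure check passes, $t\ge j$, and the statement extracted from $\Pi_{b(j)}$ is bad at $j$. Put $p_j=\Pr_{\mathcal G_j}[E_j]$ and $p_0=0$.

**Claim 15.** *For every $j\in[T]$, we have $p_j\le p_{j-1}+(H+6)\eta$.*

*Proof.* Let $j\ge2$. Let $\mathcal G'$ be the experiment in which $\mathsf{crs}_{b(j)}$ comes from $\mathsf{TGen}(j)$ and $\mathsf{crs}_{b(j-1)}$ comes from $\mathsf{TGen}(j-1)$. Each of $E_j$ and $E_{j-1}$ can be tested without the extraction trapdoor of the other argument. Index hiding therefore gives
$$p_j\le\Pr_{\mathcal G'}[E_j]+\eta,\qquad\Pr_{\mathcal G'}[E_{j-1}]\le p_{j-1}+\eta.\tag{7}$$

In $\mathcal G'$, let $(\hat z,\omega,\hat z^-)$ be extracted at position $j$, and let $\hat z'$ be extracted from the other argument at position $j-1$. We bound the probability that $E_j$ occurs together with each of four failures.

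1. *One of the two extractions violates Theorem 4(4).* This has probability at most $2\eta$.
2. *Both extractions succeed, but $\hat z^-\ne\hat z'$.* These statements are opened at the same position of $v$. By opening binding, this has probability at most $\eta$.
3. *Case (b) of Claim 14 holds for $\hat z$.* By collision resistance, this has probability at most $\eta$.
4. *Case (c) holds for $\hat z$.* This has probability at most $H\eta$, by the following reduction.

The reduction receives a halving key and generates everything else in $\mathcal G'$. It runs the adversary, extracts $\hat z$, and repeats the insertion described in $\hat z$. It outputs one of the at most $H$ halving calls, chosen uniformly. It uses neither $\mathsf{td}$ nor the test for justification, so its size is $2^{O(\Lambda)}\le2^{\Lambda^2}$. Fairness now gives the stated bound.

If $E_j$ occurs without any of these failures, Claim 14 shows that $\hat z^-=\hat z'$ is bad at $j-1$. Then $E_{j-1}$ occurs. Thus
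$$\Pr_{\mathcal G'}[E_j]\le\Pr_{\mathcal G'}[E_{j-1}]+(H+4)\eta,$$
and (7) gives the claim.

For $j=1$, argue directly in $\mathcal G_1$. There $\hat z^-=\bot$, which excludes case (a). Hence $p_1\le(H+2)\eta$. ∎

**The last record.** Let $F_j$ be the event that the structure check passes, $t=j$, and the record $z$ in the proof is bad at $j$. Passing from the real experiment to $\mathcal G_j$ changes its probability by at most $\eta$.

In $\mathcal G_j$, the probability that $F_j$ occurs and extraction fails is at most $\eta$. When extraction succeeds, the extracted statement is validly opened at position $j=\mathsf{Size}(v)$. The other reference string was generated by $\mathsf{Gen}$. By last-statement binding for that argument, the extracted statement equals $z$, except with probability $\eta$. If it does, $E_j$ occurs.

Therefore $\Pr[F_j]\le p_j+3\eta$ in the real experiment. Summing over $j$ and applying Claim 15,
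$$\Pr[\text{the structure check passes and }(\tilde C,\sigma)\text{ is not justified}]\le T^2(H+9)\eta.\tag{8}$$

**The oracle check.** Suppose the claim is false and $\varepsilon$-robust, the first two checks pass, and $(\tilde C,\sigma)$ is justified by $\tau$.

For the SNARG, $\tau$ is accepting. For IVC, the last configuration of $\tau$ has the same compression as $C$. If the two differ, the enumeration yields a Merkle collision, which happens with probability at most $\eta$.

Outside this event, $\tau$ satisfies (2), and $q(\tau)=q$. Hence $q\ge\mathrm{err}(\tau)\ge1$, and by (5) and (6),
$$\mathrm{est}(\sigma)\ge\mathrm{err}(\tau)-\Delta(q)\ge\frac{\varepsilon q}{2}>0 .$$
The deterministic verifier thus finds a wrong item. Each draw of the randomized verifier finds one with probability at least $\varepsilon/2$, so it accepts with probability at most $(1-\varepsilon/2)^{2\lambda/\varepsilon}\le e^{-\lambda}$.

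Together with (8), the soundness error is at most
$$e^{-\lambda}+\big(T^2(H+9)+1\big)2^{-\Lambda^2}\le2^{-\lambda}.$$

**Efficiency.** A record holds two keys, three compressed configurations and two sketches. Records and witnesses therefore have length $\mathrm{poly}(\kappa,\Lambda,\ell,1/\varepsilon)$. By Theorem 4(2), the parameters, the verification key and the proofs have length at most $P=\mathrm{poly}(\lambda,w,\ell,\log T,1/\varepsilon)$.

Hashing $x$ and the work tape takes time $(n+S)\cdot P$. The rest of an update or verification takes time $P$. The SNARG verifier hashes only $x$ and the blank tape, whose root takes $O(\log S)$ hash evaluations, so it runs in time $n\cdot P$. Setup makes no oracle calls, and the prover makes only those of $M$. This proves Theorem 13. ∎
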